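# One Word for Universal Approximation: The Lipschitz Threshold for Mapping Compositions

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai (2024) showed that compositions drawn from a fixed vocabulary of $O(d^2)$ flow maps approximate every continuous mapping of $\mathbb R^d$, $d\ge2$, in $L^p$ on compact domains. We show that one word is enough. For $d\ge3$ and any modulus of continuity weaker than Lipschitz, there is an autonomous vector field with that modulus such that, for every $\tau>0$, the iterates of its time-$\tau$ map are dense in $L^p$. For $d\ge2$ we construct a homeomorphism of the same regularity whose iterates approach every target with positive frequency. If it is only required to be Hölder, it reaches every target in the unit ball of $C^s$ within $\varepsilon$ after $\exp(O(\varepsilon^{-d/s}))$ iterations. These results are sharp: the iterates of a locally Lipschitz mapping are nowhere dense, no planar flow is universal, and the iteration count is optimal up to the constant in the exponent.

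## 1 Introduction

Deep models build complicated mappings by composing simple ones, and the target is usually encoded in real weights. Cai (2024) showed that the order of composition can carry this information alone. He gave a finite *vocabulary* of flow maps, called *words*, whose compositions, called *sentences*, are universal approximators without any increase of dimension. He noted that this vocabulary is not optimal and that its sentences may be very long.

A vocabulary with one word has no order left to choose. Its sentences commute, and each is determined by its length. This raises the question: *can the number of repetitions of one fixed mapping encode an arbitrary target?* In the uniform norm, commutativity quickly rules this out. In $L^p$ the answer depends on regularity, and it changes exactly at the Lipschitz class (Table 1).

**Table 1.** Is one word enough for $L^p$ universal approximation?

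| The word is | $d=2$ | $d\ge3$ |
|---|---|---|
| a locally Lipschitz mapping, invertible or not | no | no |
| a homeomorphism with any prescribed weaker modulus | yes | yes |
| a flow map of a continuous field with locally integrable divergence | no | no |
| a flow map of a field with any prescribed modulus weaker than Lipschitz | no | yes |

### 1.1 Contributions

1. We reduce the vocabulary from $O(d^2)$ autonomous flow maps to one when $d\ge3$ (Theorem 2.2).
2. For $d\ge2$ we construct one word that approximates every target with positive frequency. A Hölder word can also have sentences of optimal length (Theorem 2.3).
3. We prove matching lower bounds for the regularity, the dimension and the length (Theorem 2.4).

### 1.2 Related works

**Small generating sets.** Two continuous mappings generate a uniformly dense semigroup of self-maps of an interval (Jarník and Knichal, 1935) or a cube (Cook and Ingram, 1969). Cai (2024) obtained a finite vocabulary of flow maps. Duan and Cai (2023) showed that the affine fields and one nonlinear field suffice when the flow times are free. All of these results switch between different mappings.

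**Repeated blocks and autonomous flows.** Zhang, Lu and Zhao (2023) iterate one ReLU block of fixed size. Their block depends on the target and acts in a higher dimension, between two affine maps. Liu, Lü and Zuazua (2026) interpolate finite data by an autonomous field chosen for those data. They also prove that autonomous flow maps are not uniformly dense, and note that this obstruction does not address weaker topologies. Our field is chosen once for all targets.

**Chaotic sets.** The closest earlier result comes from topological dynamics. For a weakly mixing map, Xiong and Yang (1991) found a dense union of Cantor sets on which every continuous mapping is a pointwise limit of iterates; see also Iwanik (1991). A change of coordinates as in Oxtoby and Ulam (1941) gives such a set full measure. Thus the existence of a merely continuous word, universal for self-maps of a cube, is implicit in that literature. That argument gives no prescribed modulus, no differential equation and no bound on the length.

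**Methods.** We use approximation by conjugation (Anosov and Katok, 1970) and its Baire category form (Fathi and Herman, 1977). Perturbations at small scales are cheap in norms weaker than Lipschitz, a fact used by de Faria, Hazard and Tresser (2021) and by Johansson and Mescolini (2026) to create entropy. Positive frequency is the analogue of frequent hypercyclicity (Bayart and Grivaux, 2006). Lemma 3.3 adapts an argument of Conejero, Müller and Peris (2007) and Shkarin (2008).

### 1.3 Outline

Section 2 states the results. Sections 3 and 4 give the two constructions, Section 5 proves the lower bounds, and Section 6 concludes. Three technical lemmas are proved in the Appendix.

## 2 Notations and main results

### 2.1 Preliminaries

A *modulus weaker than Lipschitz* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(r)/r\to\infty$ as $r\to0$. Examples near zero are $r^\gamma$ with $0<\gamma<1$, and $r\log\log(1/r)$. Put
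$$[u]_\omega=\sup_{0<|x-y|\le1}\frac{|u(x)-u(y)|}{\omega(|x-y|)},\qquad \|u\|_\omega=\|u\|_\infty+[u]_\omega .$$

We write $\phi_v^t$ for the flow map of $\dot x=v(x)$. Suppose that $\|v\|_\omega<\infty$ and $\omega(r)\le r\log(e+1/r)$. Then, by Osgood's criterion, solutions are unique and global. Moreover, for fixed $t$, the flow maps of such fields converge uniformly when the fields converge in $\|\cdot\|_\omega$.

### 2.2 Notations

Throughout, $\mathbb T=\mathbb R/\mathbb Z$, $1\le p<\infty$, and $|E|$ is the Lebesgue measure of a set $E$. A *compact domain* $\Omega\subset\mathbb R^d$ is a compact set with nonempty interior, and $L^p(\Omega)$ means $L^p(\Omega,\mathbb R^d)$. The sentences of the vocabulary $\{\phi\}$ are the iterates $\phi^n$, $n\ge1$.

**Definition 2.1.** A continuous mapping $\phi:\mathbb R^d\to\mathbb R^d$ is a *universal word* if its iterates are dense in $L^p(\Omega)$ for every compact domain $\Omega$ and every $p$.

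Given $\phi$, $\Omega$ and $p$, let
$$S(f,\varepsilon)=\{n\ge1:\|\phi^n-f\|_{L^p(\Omega)}\le\varepsilon\}.$$
The lower density of a set $S$ of positive integers is $\operatorname{dens}S=\liminf_{X\to\infty}\#(S\cap[1,X])/X$. For an integer $s\ge1$, let $\mathcal B_s$ be the unit ball of $C^s([0,1]^d,\mathbb R^d)$.

### 2.3 Main theorems

Let $\omega$ be any modulus weaker than Lipschitz.

**Theorem 2.2.** Let $d\ge3$. There is a bounded field $v$ on $\mathbb R^d$, with unique solutions and $|v(x)-v(y)|\le\omega(|x-y|)$, such that $\phi_v^\tau$ is a universal word for every $\tau>0$.

**Theorem 2.3.** Let $d\ge2$. There is a homeomorphism $\phi$ of $\mathbb R^d$ with $[\phi]_\omega+[\phi^{-1}]_\omega<\infty$ and the following properties.

1. For all $\Omega$, $p$, $f\in L^p(\Omega)$ and $\varepsilon>0$, we have $\operatorname{dens}S(f,\varepsilon)>0$. In particular, $\phi$ is a universal word.
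2. Suppose that $\omega(r)=r^\gamma$ with $0<\gamma<1$, and let $\Omega=[0,1]^d$. For all $s$ and $p$ there is a constant $C$ such that, for $f\in\mathcal B_s$ and $0<\varepsilon<1$,
$$\min S(f,\varepsilon)\le \exp(C\varepsilon^{-d/s}),\qquad \operatorname{dens}S(f,\varepsilon)\ge\exp(-C\varepsilon^{-d/s}).$$

**Theorem 2.4.** Fix $d\ge2$, a compact domain $\Omega$ and an exponent $p$.

1. The iterates of a locally Lipschitz mapping $\phi:\mathbb R^d\to\mathbb R^d$ are nowhere dense in $L^p(\Omega)$.
2. Let $v$ be a continuous field with unique global solutions, and suppose that $\{\phi_v^t:t\ge0\}$ is dense in $L^p(\Omega)$. Then $d\ge3$, and the distribution $\operatorname{div}v$ is not a finite measure on any open ball in $\Omega$.
3. Let $\Omega=[0,1]^d$. There is $c=c(d,s)>0$ such that, for every $\phi$ and all small $\varepsilon$, some $f\in\mathcal B_s$ has $\min S(f,\varepsilon)\ge\exp(c\varepsilon^{-d/s})$, and some $f\in\mathcal B_s$ has $\operatorname{dens}S(f,\varepsilon)\le\exp(-c\varepsilon^{-d/s})$. Here $\min\emptyset=\infty$.

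Part 1 covers every fixed ReLU network from $\mathbb R^d$ to $\mathbb R^d$, whatever its width and depth.

### 2.4 Sketch of the proof

Because its iterates commute, a universal word must send almost every point into a null set (Lemma 5.1). A Lipschitz mapping cannot do this without identifying points, and then its iterates cannot approach the identity.

Beyond the Lipschitz class, this concentration can serve as memory. We move most points very slightly, so that the fine digits of one coordinate record an instruction. A long run of the dynamics then carries it out. The next lemma shows that writing the instruction costs little.

**Lemma 2.5.** If $u_k\to0$ uniformly and the Lipschitz constants of the $u_k$ are bounded, then $[u_k]_\omega\to0$. For $\omega(r)=r^\gamma$, we have $[u]_\omega\le\operatorname{Lip}(u)^\gamma(2\|u\|_\infty)^{1-\gamma}$.

*Proof.* We have $|u(x)-u(y)|\le\min(\operatorname{Lip}(u)|x-y|,\,2\|u\|_\infty)$. This gives the second claim. It also gives, for every $r_0>0$,
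$$[u]_\omega\le\operatorname{Lip}(u)\sup_{0<r\le r_0}\frac r{\omega(r)}+\frac{2\|u\|_\infty}{\omega(r_0)},$$
which proves the first. ∎

## 3 Proof of the construction Part 1: one autonomous flow

Let $d\ge3$. Replacing $\omega$ by a smaller modulus, we assume that $\omega(r)\le r\log(e+1/r)$.

### 3.1 Fields with closed orbits

Introduce coordinates $(\theta,\sigma,b)\in\mathbb T^2\times\mathbb R^{d-2}$ by
$$x_1+ix_2=re^{2\pi i\theta},\qquad u=r+\log r,\qquad u+ix_3=e^{b_1+2\pi i\sigma},$$
and $(b_2,\dots,b_{d-2})=(x_4,\dots,x_d)$. They define a diffeomorphism $P_0$ from $\mathbb T^2\times\mathbb R^{d-2}$ onto $U=\{r>0,\ (u,x_3)\ne0\}$. The complement of $U$ is null. The two angular fields are
$$X_\theta=2\pi(-x_2,x_1,0,\dots,0),\qquad X_\sigma=2\pi\Big(\frac{-x_1x_3}{1+r},\frac{-x_2x_3}{1+r},u,0,\dots,0\Big).$$
Let $\rho=\exp(-|x|^2-r^{-2})$. Then $\rho X_\theta$ and $\rho X_\sigma$ extend to smooth fields on $\mathbb R^d$ that are bounded together with their first derivatives.

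**Definition 3.1.** A *chart* is a diffeomorphism $P:\mathbb T^2\times\mathbb R^{d-2}\to U$ that agrees outside a compact set with $P_0\circ(A\times\mathrm{id})$ for some $A\in SL_2(\mathbb Z)$. A continuous field $v$ on $\mathbb R^d$ is *admissible* if $v=a\,P_*\partial_\theta$ on $U$, where $P$ is a chart and $a$ is smooth, positive, and a constant multiple of $\rho$ outside a compact subset of $U$.

For example, $\rho X_\theta$ is admissible. In general, $v$ and $aP_*\partial_\sigma$ are linear combinations of $\rho X_\theta$ and $\rho X_\sigma$ outside a compact subset of $U$. Hence both are smooth, bounded and Lipschitz on $\mathbb R^d$.

Let $\Gamma_P(x)$ be the largest norm of a point on the torus $P(\mathbb T^2\times\{b\})$ through $x$. The quantities $u^2+x_3^2,x_4,\dots,x_d$ are constant on the tori of $P_0$. Therefore $\Gamma_P(x)\le C_P(1+|x|+|\log r|)$, and $\Gamma_P$ is locally in every $L^p$.

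### 3.2 Reaching one target

**Proposition 3.2.** Let $v$ be admissible, let $\Omega$ be a cube, and let $f:\Omega\to\mathbb R^d$ be constant on the cells of a finite grid. For all $p$ and $\varepsilon>0$, there are an admissible field $\tilde v$ and a time $t>1/\varepsilon$ with
$$\|\tilde v-v\|_\omega<\varepsilon,\qquad\|\phi_{\tilde v}^t-f\|_{L^p(\Omega)}<\varepsilon .$$

*Proof.* Write $v=aP_*\partial_\theta$. After a small change of $f$, its finitely many values are $c^l=P(\theta^l,\sigma^l,b^l)$ with distinct $\sigma^l$. Choose an open ball $B\subset\mathbb R^{d-2}$ containing all $b^l$, so large that the bounded set $U_0=P(\mathbb T^2\times B)$ satisfies
$$\int_{\Omega\setminus U_0}(\Gamma_P+|f|)^p<\varepsilon^p/2 .$$
All flows below preserve $U_0$ and each torus of $P$ outside $U_0$. So it suffices, for any given $\eta>0$, to obtain
$$|\phi_{\tilde v}^t-f|\le2\eta\quad\text{on }\Omega\cap U_0\text{, except on a set of measure at most }4\eta. \tag{1}$$
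We make three perturbations, each arbitrarily small in $\|\cdot\|_\omega$.

**(1) Make most orbits pass near every value of $f$.** Choose a closed ball $B'\subset B$ containing all $b^l$, with $|P(\mathbb T^2\times(B\setminus B'))|<\eta$. Let $W_l$ be a smooth field, compactly supported in $B$, that equals $b^l-b$ on $B'$. For large $\lambda$,
$$|P(\theta^l,\sigma^l,\phi^\lambda_{W_l}(b))-c^l|<\eta\qquad(b\in B').$$
Take smooth functions $\chi_l:\mathbb T\to[0,1]$ with $\chi_l(\sigma^l)=1$. Choose their supports disjoint, and so short that the part of $U_0$ lying over them has measure less than $\eta$. Define
$$L(\theta,\sigma,b)=\big(\theta,\sigma,\phi_{W_l}^{\lambda\chi_l(\sigma)}(b)\big)\qquad(\sigma\in\operatorname{supp}\chi_l),$$
and let $L$ be the identity elsewhere.

The chart $P_1=P\circ L$ satisfies $(P_1)_*\partial_\theta=P_*\partial_\theta$. The set $U_1=P_1(\mathbb T^2\times B')$ fills $U_0$ up to measure $2\eta$. Each of its tori meets the open $\eta$-ball around every $c^l$. For an integer $N$, put
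$$v_1=a\,(P_1)_*(\partial_\theta+N^{-1}\partial_\sigma).$$
This field is admissible, since $(N,1)$ is the first column of a matrix in $SL_2(\mathbb Z)$. As $N\to\infty$, it tends to $v$ in $C^1$, and its orbits become uniformly dense in the tori of $U_1$. By compactness, for large $N$ every orbit in $U_1$ meets all the $\eta$-balls.

**(2) Make the frequency vary between orbits.** In a chart for $v_1$ with the same tori, write $y=(\sigma,b)$ and $v_1=a_1(\theta,y)\partial_\theta$. Let $\nu_1(y)=(\int_0^1d\theta/a_1)^{-1}$. Let $\chi(y)\in[0,1]$ be smooth, compactly supported, and equal to one on $\mathbb T\times B$. Replace the coordinate $\theta$ by
$$(1-\chi(y))\theta+\chi(y)\nu_1(y)\int_0^\theta\frac{d\theta'}{a_1(\theta',y)} .$$
This gives a chart $P_2$ in which $v_1=\nu_1(y)\partial_\theta$ on $\mathbb T^2\times B$.

Set $v_2=e^{\kappa\chi(y)b_1}v_1$. It is admissible and has the same orbits as $v_1$. On $\mathbb T^2\times B$ it equals $\nu(y)\partial_\theta$, where $\nu=e^{\kappa b_1}\nu_1$. Write $\partial=\partial/\partial b_1$. The sets $\{\partial\log\nu_1=-\kappa\}$ are disjoint, so all but countably many are null. Hence we can choose $\kappa$ arbitrarily small with $\partial\nu\ne0$ almost everywhere on $\mathbb T\times B$.

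**(3) Move each point to an orbit with the right frequency.** We work in the chart $P_2$ and measure sets by their images in $\mathbb R^d$. By the first two steps, almost every point of $\Omega\cap U_1$ has a neighborhood on which $\partial\nu\neq0$ and, for some constant $\beta$,
$$|P_2(\theta+\beta,y)-f(P_2(\theta,y))|<\eta. \tag{2}$$
By inner regularity, there are finitely many disjoint compact sets $C_i$ that fill $\Omega\cap U_0$ up to measure $3\eta$, such that $\partial\nu\ne0$ on $C_i$ and (2) holds there with a constant $\beta_i$. Choose smooth cutoffs $\zeta_i\in[0,1]$, equal to one on $C_i$, with disjoint compact supports in $(\mathbb T^2\times B)\cap\{\partial\nu\ne0\}$.

Fix a small $\delta>0$. Take a smooth $1$-periodic function $k$ with $k'>-1$ such that $\operatorname{dist}(z+k(z),\mathbb Z)<\delta$ whenever $\operatorname{dist}(z,\mathbb Z)\le(1-\delta)/2$. Such a function comes from a circle diffeomorphism that contracts most of the circle towards zero. Let $K_t$ add to the coordinate $b_1$ the quantity
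$$w_t(\theta,y)=\frac1t\sum_i\zeta_i(\theta,y)\,\frac{k(t\nu(y)-\beta_i)}{\partial\nu(y)} .$$
As $t\to\infty$,
$$1+\partial w_t=1+\sum_i\zeta_i\,k'(t\nu-\beta_i)+O(1/t),$$
which is bounded below by a positive constant. So for large $t$, $K_t$ is a diffeomorphism supported in a fixed compact subset of $\mathbb T^2\times B$. The pullback $\tilde v=K_t^*v_2$ is admissible, and on $\mathbb T^2\times B$,
$$\tilde v=(\nu\circ K_t)\Big(\partial_\theta-\frac{\partial_\theta w_t}{1+\partial w_t}\,\partial\Big).$$
Since $\nu$ does not depend on $\theta$,
$$w_t,\ \partial_\theta w_t=O(1/t),\qquad \nabla w_t,\ \nabla\partial_\theta w_t=O(1),\qquad\nabla^2w_t=O(t).$$
It follows that $\tilde v-v_2=O(1/t)$ and $\nabla(\tilde v-v_2)=O(1)$. By Lemma 2.5, $\|\tilde v-v_2\|_\omega\to0$.

Let $(\theta,y)\in C_i$ and $z=t\nu(y)-\beta_i$. Taylor's formula gives
$$t\,\nu(K_t(\theta,y))=\beta_i+z+k(z)+O(1/t).$$
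Since $\phi^t_{\tilde v}=K_t^{-1}\phi^t_{v_2}K_t$, we obtain
$$\phi_{\tilde v}^t(\theta,y)=(\theta+\beta_i+z+k(z),\ y)+O(1/t). \tag{3}$$
Because $\partial\nu\ne0$ on $C_i$, the distribution of $\nu$ on $C_i$ is absolutely continuous. By the Riemann–Lebesgue lemma, $z$ becomes equidistributed modulo one as $t\to\infty$. So the measure of the part of $C_i$ where $\operatorname{dist}(z,\mathbb Z)>(1-\delta)/2$ tends to $\delta|C_i|$. On the rest of $C_i$, the number $z+k(z)$ is within $\delta$ of an integer. Choosing $\delta$ small and then $t$ large, we get (1) from (2) and (3). ∎

### 3.3 Finish the construction

The next lemma, proved in Appendix A.1, passes from real times to multiples of a fixed step.

**Lemma 3.3.** Let $v$ be a bounded continuous field with unique solutions. Suppose that $\{\phi_v^t:t\ge T\}$ is dense in $L^p(\Omega)$ for all $T$, $\Omega$ and $p$. Then $\phi_v^\tau$ is a universal word for every $\tau>0$.

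*Proof of Theorem 2.2.* Let $\mathcal X$ be the closure of the admissible fields in the Banach space with norm $\|\cdot\|_\omega$. Fix integers $i,j\ge1$ and a dyadic step function $f$ with rational values on $[-i,i]^d$. Consider the fields $v\in\mathcal X$ such that
$$\|\phi_v^t-f\|_{L^i([-i,i]^d)}<1/j\quad\text{for some }t>j.$$
They form an open set by continuous dependence, and a dense set by Proposition 3.2. By Baire's theorem, some $v$ lies in all these countably many sets. It satisfies the hypothesis of Lemma 3.3, and so does every positive multiple of $v$. A small multiple has modulus $\omega$. ∎

## 4 Proof of the construction Part 2: short and frequent sentences

Let $d\ge2$. To control the length, we store many targets at each stage, at polynomial cost. In this section and Appendix A.2, the letter $C$ denotes constants that depend only on $d$.

### 4.1 A circle action that stores many targets

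Give $A=\mathbb T\times[0,1]^{d-1}$ the maximum metric, and let $R_\beta(\theta,y)=(\theta+\beta,y)$. Let $N\ge100$ be an integer and let $m$ be a multiple of $N^2$. A *coarse cube* is a cell of the grid of mesh $1/N$ in $A$.

**Lemma 4.1.** Suppose that a point $F_j(Q)\in A$ is given for each coarse cube $Q$ and each $j=1,\dots,N$. There are a set $G\subset A$ with $|A\setminus G|\le C/N$ and homeomorphisms $K,L$ of $A$, supported in $\mathbb T\times[\frac1{2N},1-\frac1{2N}]^{d-1}$, with the following properties. Put $\Psi_\beta=K^{-1}LR_\beta L^{-1}K$.

- **(a)** $K^{\pm1}$ are $N^C$-Lipschitz and move points by at most $1/m$.
- **(b)** $L^{\pm1}$ are $m^C$-Lipschitz and commute with $R_{1/m}$.
- **(c)** If $m\beta\notin[\frac14,\frac14+\frac1N]$ modulo one, then $\operatorname{dist}(\Psi_\beta x,R_\beta x)\le4/m$ for $x\in G$.
- **(d)** For each $j$ there is an interval $J_j\subset(0,1/m)$ of length $2N^{-d-1}/m$ such that $\operatorname{dist}(\Psi_\beta x,F_j(Q))\le5/N$ for all $Q$, $\beta\in J_j$ and $x\in G\cap Q$.

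The proof is in Appendix A.2. The map $K$ writes the coarse value of $\theta$ into the fine digits of $y_1$, and $L$ acts as a lookup table. The Lipschitz bound in (a) is independent of $m$, which allows us to apply Lemma 2.5.

### 4.2 Storing a sequence of targets

**Proposition 4.2.** For $j\ge1$, let $f_j:\mathbb R^d\to\mathbb R^d$ be $j$-Lipschitz with $|f_j|\le\log j$. There is a homeomorphism $\phi$ with $[\phi^{\pm1}]_\omega<\infty$ such that, for every $\Omega$ and $p$ and all large $j$, the set $S_j=S(f_j,j^{-1/(2p)})$ has positive lower density. If $\omega(r)=r^\gamma$, then also $\min S_j\le j^{D}$ and $\operatorname{dens}S_j\ge j^{-D}$, with $D=D(d,\gamma)$.

*Proof.* On $\mathbb R^d$, let $R_\beta$ be the rotation by $2\pi\beta$ in the $(x_1,x_2)$-plane. We construct integers $M_k$, numbers $\alpha_k\in M_k^{-1}\mathbb Z$, and homeomorphisms $H_k$. The maps $H_k^{\pm1}$ will be $M_k$-Lipschitz, fix the origin, and equal the identity outside
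$$Z_k=\{x:\ \sqrt{x_1^2+x_2^2}\le\log M_k,\ \ |x_i|\le\log M_k\text{ for }i\ge3\}.$$
Write $T_k(\beta)=H_kR_\beta H_k^{-1}$. Start with $H_1=\mathrm{id}$, $\alpha_1=0$, and $M_1$ large in terms of $d$.

**(1) The next stage.** Write $M=M_k$ and $H=H_k$. Let $N=N_k=M^{2d+2}$, and let $m=m_k$ be a multiple of $N^2$ to be chosen below. Parametrize $Z_k$ by
$$\Pi(\theta,y)=(\log M)\,(y_1\cos2\pi\theta,\ y_1\sin2\pi\theta,\ 2y_2-1,\dots,2y_{d-1}-1).$$
For $j\le M$, let $F_j(Q)$ be a $\Pi$-preimage of $H^{-1}f_jH\Pi(x_Q)$, where $x_Q$ is the center of $Q$. Choose the other $F_j$ arbitrarily and apply Lemma 4.1. Call the resulting intervals $J_{k,j}$.

Transfer $K$ and $L$ to $\mathbb R^d$ by $\Pi$ and extend them by the identity. The map $\Pi$ is $C\log M$-Lipschitz, and its inverse on the supports is $CN$-Lipschitz. So the Lipschitz bounds in (a) and (b) persist, and $K$ moves points by at most $N^C/m$.

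Set $H_{k+1}=HK^{-1}L$ and $G_k=H\Pi(G)$. Both $T_k(\beta)$ and $T_{k+1}(\beta)$ preserve $Z_k$, and
$$|Z_k\setminus G_k|\le CM^{2d}/N\le1/M.$$
In $\mathbb R^d$, the errors in (c) and (d), including the oscillation of $f_j$ on $H\Pi(Q)$, are at most $CM^3/N\le1/M$. Thus, on $G_k$,
$$|T_{k+1}(\beta)-T_k(\beta)|\le1/M_k\quad\text{if }m_k\beta\notin[\tfrac14,\tfrac14+\tfrac1{N_k}]\bmod 1, \tag{4}$$
$$|T_{k+1}(\beta)-f_j|\le1/M_k\quad\text{if }j\le M_k\text{ and }\beta\in J_{k,j}\bmod1. \tag{5}$$

**(2) Choice of the parameters.** Since $M$ divides $m$, the map $L$ commutes with $R_{\alpha_k}$. Hence
$$T_{k+1}(\pm\alpha_k)=HK^{-1}R_{\pm\alpha_k}KH^{-1}.$$
The difference between this map and $T_k(\pm\alpha_k)$ is $N^C$-Lipschitz and bounded by $N^C/m$. Using Lemma 2.5, choose $m$ so that its seminorm $[\cdot]_\omega$ is at most $2^{-k}$.

Put $\alpha_{k+1}=\alpha_k+1/M_{k+1}$. The difference $T_{k+1}(\pm\alpha_{k+1})-T_{k+1}(\pm\alpha_k)$ is a sum of two terms. One is the linear map $R_{\pm\alpha_{k+1}}-R_{\pm\alpha_k}$, of norm at most $2\pi/M_{k+1}$. The other is supported in $Z_k$, is $m^C$-Lipschitz, and is bounded by $m^C/M_{k+1}$. Choose a multiple $M_{k+1}$ of $m$ so that this difference also has seminorm at most $2^{-k}$, and so that
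$$M_{k+1}\ge m^{d+5},\qquad M_{k+1}\ge\operatorname{Lip}(H_{k+1}^{\pm1}).$$
If $\omega(r)=r^\gamma$, then $2^k\le M_k$ and the second part of Lemma 2.5 allow both choices to be polynomial:
$$M_{k+1}\le M_k^{D_0},\qquad D_0=D_0(d,\gamma). \tag{6}$$

The maps $T_k(\pm\alpha_k)$ fix the origin and are Cauchy in $[\cdot]_\omega$. They converge locally uniformly to mutually inverse maps $\phi^{\pm1}$ of finite seminorm. Let $\alpha=\lim\alpha_k$ and $\Delta_k=\alpha-\alpha_k$, so that $1\le M_{k+1}\Delta_k\le2$. For fixed $n$ and $x$,
$$|T_k(n\alpha)x-T_k(n\alpha_k)x|\le2\pi n\Delta_kM_k^2|x|\to0.$$
Therefore $\phi^n=\lim_kT_k(n\alpha)$ pointwise.

**(3) Counting good times.** Let $E_l$ be the set of $n\ge1$ for which $\beta=n\alpha$ fails the condition in (4) at stage $l$. Modulo one, $m_ln\alpha=nu$, where $u=m_l\Delta_l\le1/N_l$. So $E_l$ has no element below $1/(4u)$. For $X\ge1/(4u)$,
$$\#(E_l\cap[1,X])\le(Xu+1)\Big(\frac1{N_lu}+1\Big)\le\frac{10X}{N_l}.$$
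Hence, for every $X$, the union $\bigcup_{l>k}E_l$ has at most $20XM_{k+1}^{-6}$ elements in $[1,X]$. In particular, it has none in $[1,M_{k+1}]$.

Given $j$, let $k$ be least with $M_k\ge j$. Consider the positive multiples $n$ of $M_k$ with $n\alpha\in J_{k,j}$ modulo one. Along multiples of $M_k$, we have $n\alpha=n\Delta_k$ modulo one, and the step satisfies $M_k\Delta_k\le|J_{k,j}|/2$. Each turn around the circle therefore produces at least $|J_{k,j}|/(2M_k\Delta_k)$ such $n$. The first is at most $1/\Delta_k\le M_{k+1}$, and their lower density is at least $|J_{k,j}|/(2M_k)\ge m_k^{-d-3}$.

Remove $\bigcup_{l>k}E_l$ from this set. What remains is a set $S'_j$ with
$$\min S'_j\le M_{k+1},\qquad\operatorname{dens}S'_j\ge m_k^{-d-3}-20M_{k+1}^{-6}\ge1/M_{k+1}. \tag{7}$$

**(4) The error.** Let $n\in S_j'$, and take $j$ so large that $\Omega\subset Z_k$. Write
$$\phi^n-f_j=(T_{k+1}(n\alpha)-f_j)+\sum_{l>k}(T_{l+1}(n\alpha)-T_l(n\alpha)).$$
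Use (4) and (5) on the sets $G_l$, and the diameter of $Z_l$ on $Z_l\setminus G_l$. For large $j$, this gives
$$\|\phi^n-f_j\|_{L^p(\Omega)}\le\sum_{l\ge k}\Big(\frac{|\Omega|^{1/p}}{M_l}+\frac{C\log M_l}{M_l^{1/p}}\Big)\le M_k^{-1/(2p)}\le j^{-1/(2p)}.$$
So $S_j'\subset S_j$. In the Hölder case, (6) gives $M_{k+1}\le M_{k-1}^{D_0^2}\le j^{D_0^2}$. Now (7) proves all the claims. ∎

### 4.3 Finish the construction

*Proof of Theorem 2.3.* We form a list of targets for each integer $s\ge0$. List $0$ runs through a countable family of bounded Lipschitz maps that is dense in every $L^p(\Omega)$, repeating each member infinitely often.

Let $s\ge1$. By Kolmogorov and Tikhomirov (1959), there is $a_s>0$ such that, for each $i\ge1$, $\mathcal B_s$ contains a uniform $2^{-i}$-net with at most $e_i=\lceil\exp(a_s2^{id/s})\rceil$ elements. Pad this net by repetition to exactly $e_i$ entries. Extend its elements to $\mathbb R^d$ by composing with the nearest-point projection onto the cube. List $s$ is the concatenation of these nets.

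Give the $l$-th entry of list $s$ the index $j=2^s(2l-1)$. Replace it by zero if it violates the bounds in Proposition 4.2, and apply that proposition. Every member of list $0$ survives infinitely often, which proves part 1.

For $s\ge1$, only finitely many entries of list $s$ are replaced. The indices of its $i$-th net satisfy $e_{i-1}\le j\le2^{s+1}ie_i$. For large $i$, therefore, $j^{-1/(2p)}\le2^{-i}$ and $\log j=O(2^{id/s})$. Every $f\in\mathcal B_s$ has $S(f,2^{1-i})\supset S_j$ for one of these indices. This proves part 2 for small $\varepsilon$. The remaining values follow by enlarging the constant. ∎

## 5 Lower bounds for one-word vocabularies

We now prove Theorem 2.4. The first two parts rest on the following consequence of commutativity.

**Lemma 5.1.** Let $\psi$ and $g_k$ be continuous self-maps of $\mathbb R^d$ with $\psi\circ g_k=g_k\circ\psi$. Suppose that $g_k$ converges in measure on an open set $O$ to a constant $c$, and that $\psi(c)\ne c$. Then $\psi$ sends almost all of $O\cap\psi^{-1}(O)$ into a null set.

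*Proof.* Pass to a subsequence that converges on $O\setminus Z$, where $Z$ is a Borel null set. If $x$ and $\psi(x)$ both lay in $O\setminus Z$, we would have $\psi(c)=\lim\psi(g_k(x))=\lim g_k(\psi(x))=c$. ∎

The same identity gives the folklore obstruction in the uniform norm. Suppose that the iterates of $\phi$ approximate all constants uniformly on $\Omega$. Choose an iterate $\psi$ close to a constant in the interior of $\Omega$. Then $\psi(\Omega)\subset\Omega$, so the identity shows that $\psi$ fixes every $c$, a contradiction.

### 5.1 Lipschitz words

The next lemma is proved in Appendix A.3.

**Lemma 5.2.** Let $W\subset\mathbb R^d$, $d\ge1$, be nonempty, bounded and open. Let $\psi:W\to\mathbb R^D$ be Lipschitz with $\operatorname{rank}D\psi<d$ almost everywhere. Then $\psi$ is not injective on any subset of full measure.

*Proof of Theorem 2.4(1).* Suppose that the closure of the iterates contains an open ball with center $g$. If $O\subset\Omega$ is a small enough open cube, this ball contains every measurable map that equals $g$ off $O$ and sends $O$ into $O$. Since $L^p$ has no isolated points, every measurable map $O\to O$ is then a limit in $L^p(O)$ of iterates $\phi^{n_k}$ with $n_k\to\infty$.

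Choose $\psi=\phi^m$ so close to a constant in $O$ that $W=O\cap\psi^{-1}(O)$ is nonempty and $\psi(c)\ne c$ for some $c\in O$. Apply Lemma 5.1 to iterates converging to $c$. It shows that $\psi$ sends almost all of $W$ into a null set. By the area formula, $\det D\psi=0$ almost everywhere on $W$.

Now choose $n_k>m$ such that $\phi^{n_k}(x)\to x$ on a set $E\subset O$ of full measure. Since $\phi^{n_k}=\phi^{n_k-m}\circ\psi$, the map $\psi$ is injective on $E$. This contradicts Lemma 5.2. ∎

### 5.2 Flow maps

*Proof of Theorem 2.4(2).* Approximating all rational constants shows that almost every point of $\Omega$ has a dense forward orbit in $\mathbb R^d$. If $d=2$, such an orbit would cross a transversal segment in a dense subset. However, the successive crossings of a transversal by a planar orbit form a monotone sequence (Hartman, 1964, Chapter VII). Hence $d\ge3$.

Suppose that $\operatorname{div}v$ is a finite measure on an open ball $O\subset\Omega$, with total variation $V$. Fix a closed cube $Q\subset O$, and let $v_\eta$ be mollifications of $v$. For small $t$ and $\eta$, their trajectories from $Q$ stay in a fixed compact subset of $O$. The Jacobian $J_t$ of $\phi^t_{v_\eta}$ satisfies $\dot J_t=(\operatorname{div}v_\eta\circ\phi_{v_\eta}^t)J_t$. A change of variables gives $\int_Q|J_t-1|\le Vt$. Thus, for every open set $G$,
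$$|\{x\in Q:\phi^t_{v_\eta}(x)\in G\}|\le|G|+Vt .$$
By uniqueness, the trajectories converge to those of $v$ as $\eta\to0$. Fatou's lemma gives the same inequality for $\phi_v^t$.

So for small $t>0$, the map $\phi_v^t$ sends $Q$ into $O$, but does not send almost all of $Q$ into a null set. Every constant is a limit of flow maps, and these commute with $\phi_v^t$. Lemma 5.1 now forces $\phi_v^t=\mathrm{id}$ for all small $t>0$. Then $v=0$, which contradicts density. ∎

### 5.3 Length of the sentences

*Proof of Theorem 2.4(3).* We use the standard packing argument. Divide the cube into $q^d$ cells, and place in each a rescaled smooth bump of height $c_1q^{-s}$ with an arbitrary sign. For small $c_1$, all these sums lie in $\mathcal B_s$.

By the Gilbert–Varshamov bound, there are $\exp(c_2q^d)$ sign patterns that pairwise differ in at least $q^d/8$ cells. The corresponding functions are at least $c_3q^{-s}$ apart in $L^1$, and hence in $L^p$. So $\mathcal B_s$ contains $X\ge\exp(c\varepsilon^{-d/s})$ functions at mutual distances greater than $2\varepsilon$. Their sets $S(f,\varepsilon)$ are disjoint. One of these sets has minimum at least $X$, and one has lower density at most $1/X$. ∎

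## 6 Conclusion

The smallest vocabulary for $L^p$ universal approximation in dimension $d\ge2$ has one word. The word can have any modulus of continuity weaker than Lipschitz, and it cannot be locally Lipschitz. It can be an autonomous flow map exactly when $d\ge3$. For a suitable Hölder word, an iteration count with $O(\varepsilon^{-d/s})$ binary digits specifies any target in $\mathcal B_s$, which is the order of the metric entropy.

These results describe the limits of composition. They do not give a practical algorithm, since Theorem 2.4(3) forces exponentially long sentences. Our bounds on length and frequency are proved for the homeomorphism of Theorem 2.3. We leave open whether an autonomous flow attains them in every dimension $d\ge3$.

## Appendix A: Proofs of lemmas

### A.1 Proof of Lemma 3.3

Fix $\Omega$, $p$ and $\tau$, and write $\phi^t=\phi_v^t$. Since $|\phi^t(x)-x|\le|t|\,\|v\|_\infty$, each map $g\mapsto\phi^t\circ g$ is a homeomorphism of $L^p(\Omega)$. For $g\in L^p(\Omega)$, define
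$$\Theta(g)=\{a\in\mathbb R/\tau\mathbb Z:\ \phi^{t_k}\to g\text{ and }t_k\to a\bmod\tau\text{ for some }t_k\to\infty\}.$$
These sets are nonempty, the graph of $\Theta$ is closed, and $\Theta(\phi^t\circ g)=\Theta(g)+t$. It suffices to show that $0\in\Theta(g)$ for all $g$, because the times $t_k$ can then be rounded to multiples of $\tau$.

Let $H=\Theta(\mathrm{id})$. If $a\in H$, then $a+t\in\Theta(\phi^t)$ for every $t$. Passing to limits gives $a+\Theta(g)\subset\Theta(g)$. In particular, $H$ is a closed subsemigroup of the circle, and hence a subgroup. If it is the whole circle, we are done.

Otherwise $H$ is finite. Choose $a\in\mathbb R$ and $\delta>0$ with $\operatorname{dist}(a,H)>4\delta$. Since the graph is closed, there is a neighborhood $\mathcal U$ of the identity such that $\Theta(g)$ lies within $\delta$ of $H$ for all $g\in\mathcal U$. Consequently,
$$g\in\mathcal U\ \text{ and }\ \phi^t\circ g\in\mathcal U\quad\Longrightarrow\quad\operatorname{dist}(t,H)\le2\delta. \tag{8}$$

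Choose a vector $b$ with $\Omega\cap(\Omega+b)=\emptyset$. By density on $\Omega\cup(\Omega+b)$, there are times $t_1,t_2$ such that the four maps
$$\phi^{t_1},\qquad\phi^{t_1}(\cdot+b),\qquad\phi^{t_2},\qquad\phi^a\circ\phi^{t_2}(\cdot+b)$$
belong to $\mathcal U$. For the last one, we make $\phi^{t_2}(\cdot+b)$ close to $\phi^{-a}$. By (8), both $t_2-t_1$ and $t_2-t_1+a$ are within $2\delta$ of $H$. This contradicts the choice of $a$. ∎

### A.2 Proof of Lemma 4.1

Put $\delta=1/N$, $h=1/m$, $w=N^{-d-1}$ and $Y=[\delta,1-\delta]^{d-1}$. Grid intervals of length $\delta$ are *coarse*, and those of length $h$ are *fine*. The *core* of a coarse interval is obtained by removing length $\delta^2$ at each end, so it is a union of fine intervals. The core of a coarse cube is the product of the cores of its sides. We use the fine coordinates
$$\xi=m\theta\bmod1,\qquad\zeta=my_1\bmod1 .$$
Let $G$ consist of the points with $\xi,\zeta\in[\delta,1-\delta]$ that lie in the core of a coarse cube contained in $\mathbb T\times Y$. Then $|A\setminus G|\le C\delta$.

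**(1) Moves.** Let $u$ be one coordinate and let $z$ denote the others. Take closed *control sets* $D_i$ of values of $z$, at mutual distances at least $\lambda$, where $\lambda\le\delta$. Take increasing $\Lambda$-bi-Lipschitz maps $g_i$ with $|g_i(u)-u|\le1$. The associated *move* keeps $z$ fixed and sends
$$u\mapsto u+\sum_i\Big(1-\frac{2\operatorname{dist}(z,D_i)}\lambda\Big)_+(g_i(u)-u).$$
For each $z$, this is a convex combination of the identity and at most one $g_i$. Hence the move is a $C\Lambda/\lambda$-bi-Lipschitz homeomorphism. It acts by $g_i$ over $D_i$.

When $u=\theta$, the maps $g_i$ commute with integer translations. When $u$ is a $y$-coordinate, they are the identity outside $[\delta/2,1-\delta/2]$. Every control set is understood to include the condition that the $y$-coordinates in $z$ lie in $[\delta,1-\delta]$. All moves then have the required support. Each $g_i$ below is the piecewise affine interpolation of the stated data, and has $\Lambda\le N^C$.

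**(2) Slots and windows.** In $[1/4,3/4]$, choose closed intervals $\Sigma_{i,j}$ for $0\le i<N$ and $0\le j\le N$. Arrange them in lexicographic order, with lengths and gaps equal to $N^{-3}$. These are the *slots* for $\zeta$.

Choose a number $c_j$ for each $j=1,\dots,N$, and a number $c_{Q'}$ for each coarse cube $Q'\subset Y$. There are at most $2N^{d-1}$ of them, so we can place them in $[\frac34+\frac\delta4,\frac34+\frac{3\delta}4]$ at mutual distances at least $8w$. Let $W_j$ and $W_{Q'}$ be the closed intervals of radius $2w$ around them. These are the *windows* for $\xi$.

**(3) The maps.** We use $\lambda=\delta^2$ for $K$ and $\lambda=hw$ for the other moves. In $K$, $L_0$ and $L_1$, the maps $g_i$ fix the endpoints of all fine intervals. In $K$ and $L_1$, they act only on the fine intervals in $[\delta,1-\delta]$.

- $K$ moves $y_1$. When $\theta$ is in the core of $[i\delta,(i+1)\delta]$, it maps the range $\zeta\in[\delta,1-\delta]$ onto $\Sigma_{i,0}$.
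- $L_0$ moves $\theta$. Over $Y$, it maps the range $\xi\in[\delta,1-\delta]$ onto $[\frac12-w,\frac12+w]$.
- $L_1$ moves $y_1$. When $\xi\in W_j$, it maps $\Sigma_{i,0}$ onto $\Sigma_{i,j}$ for every $i$. This respects the order of the slots.
- $L_2$ moves $\theta$. For each coarse cube $Q=[i\delta,(i+1)\delta]\times Q'$ with $Q'\subset Y$, and each $j=0,\dots,N$, it has the control set $\{y\in\operatorname{core}Q':\zeta\in\Sigma_{i,j}\}$. There it translates $\theta$ by a number $t_{Q,j}\in[0,1)$.
- $L_3$ is a product of $d-1$ moves, one for each $y$-coordinate. When $\xi\in W_{Q'}$, each maps $[\delta,1-\delta]$ onto the corresponding side of $Q'$. Together they map $Y$ onto $Q'$.

Set $t_{Q,0}=0$. For $j\ge1$, write $F_j(Q)=(\theta^*,y^*)$, and choose a coarse cube $Q^*\subset Y$ all of whose points are within $2\delta$ of $y^*$. Choose $t_{Q,j}$ within $h$ of $\theta^*-i\delta$ in $\mathbb T$, with
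$$m\,t_{Q,j}=c_{Q^*}-c_j\pmod 1.$$
Finally, put $L=L_0^{-1}L_3L_2L_1$. The bounds in (a) and (b) follow from step (1). Every $L_i$ commutes with $R_h$, which completes (b).

**(4) Verification.** Let $x\in G\cap Q$, with $Q$ as above, and put $x'=L_0Kx$. Then $x'$ lies in the core of $Q$, within $2h$ of $x$. It has $\zeta\in\Sigma_{i,0}$ and $|\xi-\frac12|\le w$. So each of $L_1,L_2,L_3$ fixes $x'$, and
$$\Psi_\beta x=K^{-1}L_0^{-1}\,L_3L_2L_1\,R_\beta x'.$$

The maps $L_1$ and $L_3$ act only where $\xi\in(\frac34+w,\frac34+\delta-w)$. Under the hypothesis of (c), the point $R_\beta x'$ is outside this range. It is also fixed by $L_2$, because $t_{Q,0}=0$. Since $K^{-1}L_0^{-1}$ moves points by at most $2h$, this proves (c).

For (d), let $J_j=h\,[c_j-\frac12-w,\ c_j-\frac12+w]$. If $\beta\in J_j$, then $R_\beta x'$ has $\xi\in W_j$. So $L_1$ moves its coordinate $\zeta$ into $\Sigma_{i,j}$. Next, $L_2$ adds $t_{Q,j}$ to $\theta$. The new angle is within $\delta+2h$ of $\theta^*$ and has $\xi\in W_{Q^*}$. Then $L_3$ sends $y$ into $Q^*$. The final displacement of at most $2h$ leaves the point within $5\delta$ of $F_j(Q)$. ∎

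### A.3 Proof of Lemma 5.2

We use two published facts.

- If $D$ is a compact convex set in a Euclidean space and $F:D\times[a,b]\to D$ is continuous, then $\{(x,t):F(x,t)=x\}$ contains a compact connected set that meets both $t=a$ and $t=b$ (Browder, 1960).
- In a compact connected set of finite one-dimensional Hausdorff measure $\mathcal H^1$, any two points are joined by a rectifiable arc (Falconer, 1985, Section 3.2).

Suppose that $\psi$ is injective on a Borel set $E\subset W$ of full measure. We argue by induction on $d$. For $d=1$, the map is locally constant, a contradiction. Let $d\ge2$. If $\operatorname{rank}D\psi\le d-2$ almost everywhere, Fubini's theorem gives a hyperplane section that contradicts the case $d-1$.

Otherwise there are a point $x_0$ of differentiability and a map $u:W\to\mathbb R^{d-1}$, consisting of $d-1$ components of $\psi$, such that $Du(x_0)$ is onto. Choose affine coordinates $(x',t)$ centered at $x_0$, and subtract a constant from $u$, so that
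$$u(x',t)=x'+o(|x'|+|t|).$$
For small $r$, we have $|u(x',t)-x'|_\infty\le r/2$ on $[-r,r]^d$. If $|y|_\infty<r/2$, then $x'\mapsto x'-u(x',t)+y$ sends $[-r,r]^{d-1}$ into itself for every $|t|\le r$. By the first fact, $u^{-1}(y)$ contains a compact connected set with more than one point.

Let $G$ be the set of points of $E$ where $\psi$ is differentiable and $\operatorname{rank}D\psi=\operatorname{rank}Du=d-1$. On $G$, we have $\ker D\psi=\ker Du$. Almost everywhere outside $G$, the $(d-1)$-dimensional Jacobian $Ju$ vanishes. The coarea formula gives
$$\int\mathcal H^1(u^{-1}(y))\,dy=\int_WJu<\infty,\qquad\int\mathcal H^1(u^{-1}(y)\setminus G)\,dy=0 .$$
So we can choose $y$ with $|y|_\infty<r/2$ such that $u^{-1}(y)$ has finite length and lies in $G$ up to length zero. By the second fact, it contains a nontrivial arc $\gamma$, parametrized injectively by arc length.

For almost every $t$, we have $\gamma(t)\in G$ and $\gamma'(t)\in\ker Du=\ker D\psi$. Hence the Lipschitz map $\psi\circ\gamma$ is constant. The arc contains distinct points of $G\subset E$, which contradicts injectivity on $E$. ∎
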